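# The Value of Knowing Future Arrivals in Static OFDM and MIMO Broadcast Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much delay a base station loses by not knowing which packets will arrive. The channel is a static Gaussian broadcast channel (BC) with a sum power constraint in each slot. Arrivals are arbitrary, and the cost is the bit delay with fixed user weights. For single-antenna OFDM, planning as if no further packets arrive is within a factor $1/\epsilon$ of every schedule that knows the future but uses a fraction $1-\epsilon$ of the capacity region. This order is optimal. With many transmit antennas, there are channels on which every causal policy loses a factor exponential in their number, already for $\epsilon=0.001$. A constant rate advantage removes this loss. On every MIMO-OFDM BC, a causal policy is within a factor $40/\epsilon^2$ of every schedule that uses a fraction $(1-\epsilon)/2$ of the region. We do not claim that this policy is computationally efficient.

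## I. Introduction

A downlink scheduler must choose its rates before it knows the next arrivals. Zhou and Wunder [1] proposed a simple answer for the OFDM BC: compute the schedule that empties the present buffers with the least delay, transmit its first slot, and plan again. They expected most of their results to extend to MIMO channels. This raises two questions. What does a scheduler lose by ignoring future arrivals? And does the answer depend on the antennas?

We measure the loss by *resource augmentation* [2]. The causal policy is compared with a schedule that knows all arrivals but has lower rates. This comparison has been studied for job delays over abstract rate regions. For $M$ job types, a speed advantage $1+\epsilon$ gives a delay ratio $O(M^3/\epsilon^3)$ [3]. Ratios independent of the system size need more speed or more structure. Speed $e+\epsilon$ suffices if the proportionally fair rates are monotone [3]. Chen, Im and Petety [4] showed that replanning needs only speed $1+\epsilon$ under a substitutes condition. Jäger, Lindermayr and Zondervan [5], [6] reached the same speed whenever the maximal weighted sum rate is submodular in the set of users. For general regions with $N$ linear constraints they showed that speed $O(\log N)$ suffices and $\Omega(\sqrt{\log N})$ is necessary [6]. Convexity alone therefore gives no uniform guarantee.

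We answer both questions for static Gaussian BCs with fixed delay weights. For single-antenna OFDM we verify a substitutes condition and obtain the order-optimal ratio $1/\epsilon$ for the policy of [1]. Our main results concern MIMO channels, whose sum rate is in general not submodular. We prove that speed $2+\epsilon$ suffices for a ratio independent of the users, antennas, subcarriers and signal-to-noise ratios. The required speed tends to one as the causal policy is given more power. We also prove that, at equal power, speed $1.001$ does not suffice for any causal policy. We know of no earlier result of either kind for the MIMO BC.

The MIMO policy uses the capped, nonincreasing prices of [6]. Its new ingredient is a submodular function which bounds the weighted sum rate from both sides, although that rate is not itself submodular.

Section II gives the model, and Section III studies the weighted sum rate. The two policies are analyzed in Section IV. Section V contains the lower bounds, and Section VI concludes.

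## II. System Model

### A. Physical layer

User $i\in\{1,\dots,M\}$ receives $H_i\mathbf x+\mathbf n_i$, where $\mathbf x\in\mathbb C^d$ and $\mathbf n_i\sim\mathcal{CN}(0,I)$. The matrices $H_i\ne0$ are fixed and known. The power in each slot is at most $\bar P$, and logarithms are natural. By uplink-downlink duality [7] and the optimality of Costa precoding [8], the capacity region $\mathcal C(\bar P)$ consists of all $r\ge0$ for which there are $Q_i\succeq0$ with $\sum_i\operatorname{tr}Q_i\le\bar P$ and

$$\sum_{i\in S}r_i\le\log\det\Big(I+\sum_{i\in S}H_i^\dagger Q_iH_i\Big)\quad\text{for all sets } S \text{ of users}.\tag{1}$$

This region is compact, convex and closed under lowering rates. MIMO-OFDM corresponds to block diagonal $H_i$. *Single-antenna OFDM* corresponds to diagonal $H_i$, with power gains $\gamma_{ik}$ on the subcarriers $k$.

For $X\succeq0$ and $Y\succ0$, applying $\log s\le s-1$ to the eigenvalues of $Y(I+X)$ gives

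$$\log\det(I+X)\le-\log\det Y-\operatorname{tr}(I-Y)+\operatorname{tr}(YX).\tag{2}$$

### B. Medium access control layer

Data are divisible and buffers are unlimited. With $q(0)=r(0)=0$, the queues evolve as

$$q(n+1)=q(n)-r(n)+a(n),\qquad 0\le r(n)\le q(n).$$

The arrivals $a(n)\in\mathbb R_+^M$ are arbitrary, with finitely many of them nonzero. For fixed and known weights $c_i>0$ the delay is

$$D=\sum_{n\ge1}c^Tq(n).$$

If $c_i$ is the reciprocal of the average arrival rate of user $i$, this is the average bit delay of [1] up to normalization. A *causal policy* chooses $r(n)\in\mathcal C(\bar P)$ knowing only $a(0),\dots,a(n-1)$.

## III. Competitive Policies and Weighted Sum Rates

### A. Definition of the benchmark

**Definition 1.** For $\theta,\beta\in(0,1]$, let $D_{\rm off}(\theta,\beta)$ be the infimum of $D$ over all schedules that use rates in $\theta\,\mathcal C(\beta\bar P)$ and empty the buffers in finite time. These schedules may depend on the whole arrival sequence.

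A policy is *competitive* if its delay is at most a constant times $D_{\rm off}$ for all arrivals. We write $\tilde q,\tilde r,\tilde D$ for the queues, rates and delay of a benchmark schedule. A function $f$ is *submodular* if $f(x\vee y)+f(x\wedge y)\le f(x)+f(y)$, where $\vee$ and $\wedge$ are the componentwise maximum and minimum.

### B. Weighted sum rate for a single antenna

Let $f(\mu)=\max_{r\in\mathcal C(\bar P)}\mu^Tr$ for $\mu\in\mathbb R^M$. Note that $f(\mu)=f([\mu]^+)$.

**Theorem 1.** *For single-antenna OFDM, $f$ is submodular.*

*Proof.* The marginal utility formula of Tse [9] states that

$$f(\mu)=\inf_{\lambda>0}\Big\{\lambda\bar P+\sum_k\int_0^\infty\Big[\max_i\frac{\mu_i\gamma_{ik}}{1+\gamma_{ik}s}-\lambda\Big]^+ds\Big\}.$$

The integrand is $\phi(\mu,\lambda)-\lambda$, where $\phi$ is a maximum of nondecreasing functions of one coordinate each. Hence $\phi(x\vee y)=\max\{\phi(x),\phi(y)\}$ and $\phi(x\wedge y)\le\min\{\phi(x),\phi(y)\}$. The expression in braces is therefore submodular in $(\mu,\lambda)$. Apply this to $(\mu,\lambda)$ and $(\mu',\lambda')$, and take the infimum over $\lambda$ and $\lambda'$. ∎

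A related property of waterfilling appears in [10].

Theorem 1 fails with two transmit antennas. Take four single-antenna users with channel vectors $(2,1)$, $(2,-1)$, $(2,\mathrm i)$ and $(1,-2\mathrm i)$, each divided by $\sqrt5$. By Hadamard's inequality, user 3 adds nothing to the sum capacity of users 1 and 2. The sum rate $2\log(1+\bar P/2)$ requires the matrix sum in (1) to equal $\bar PI/2$. Users 3 and 4 achieve this, while users 1, 2 and 4 cannot. So user 3 does add to the larger set $\{1,2,4\}$. Thus the weaker submodularity condition of [5], [6] fails as well.

### C. A submodular substitute for several antennas

Fix $\beta\in(0,1]$ and a finite set of *streams*. A stream $\tau$ has a user $i$, a unit vector $v$ in the range of $H_i$, called its beam, and a price $\nu_\tau>0$. Put $b_\tau=\sqrt{\bar P}H_i^\dagger v\neq0$. For a vector $z\ge0$ indexed by the streams, let $|z|=\sum_\tau z_\tau$ and

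$$\Sigma_z(u)=\sum_{\tau:\,\nu_\tau>u}z_\tau b_\tau b_\tau^\dagger,\qquad G(z,\lambda)=\int_0^\infty\log\det\big(I+\Sigma_z(u)/\lambda\big)\,du.$$

The substitute for the weighted sum rate is

$$F(z)=\inf_{\lambda>0}\{\beta\lambda/2+G(z,\lambda)\}.$$

One may think of an opponent who chooses the noise level $\lambda$ and pays $\beta/2$ per unit of noise. For $z\ne0$, the infimum is attained at the solution $\lambda_z$ of

$$\frac\beta2=\int_0^\infty\operatorname{tr}\big(\lambda^{-1}I-(\lambda I+\Sigma_z(u))^{-1}\big)\,du.\tag{3}$$

Indeed, an eigenvalue $s>0$ of $\Sigma_z(u)$ contributes $s/(\lambda(\lambda+s))$ to the integrand. This term falls from $\infty$ to $0$ in $\lambda$ with negative derivative, increases in $s$, and is at most $s/\lambda^2$. Hence $\lambda_z$ is unique, smooth and nondecreasing in $z$, and

$$\lambda_z^2\le\frac2\beta\sum_\tau z_\tau\nu_\tau\|b_\tau\|^2.\tag{4}$$

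Write $N_z(u)=\lambda_zI+\Sigma_z(u)$.

**Theorem 2.** *The function $F$ has the following properties.*

*(a) It is continuous and submodular, and $F(0)=0$. For $z\ne0$ its partial derivatives are*

$$m_\tau(z)=\int_0^{\nu_\tau}b_\tau^\dagger N_z(u)^{-1}b_\tau\,du.$$

*They are continuous, nonincreasing in $z$, and tend to $\infty$ as $z\to0$.*

*(b) For every $z$ there are stream rates $r_\tau$, zero where $z_\tau=0$, whose user totals lie in $\mathcal C(\bar P)$ and which satisfy $\sum_\tau\nu_\tau r_\tau\ge F(z)-\beta|z|/2$.*

*(c) Let $z\ne0$, $\pi\in\mathbb R_+^M$ and $\delta\ge0$. Suppose that*

$$\bar P\int_0^{\pi_i}H_iN_z(u)^{-1}H_i^\dagger\,du\preceq(1+\delta)I\quad\text{for all } i.\tag{5}$$

*Then $\pi^Tr\le(1+\delta)F(z)$ for all $r\in\mathcal C(\beta\bar P)$.*

*Proof.* (a) Continuity at zero holds because $G(z,\lambda)\to0$ for each fixed $\lambda$. Elsewhere, (3) and the chain rule give the derivatives. They are nonincreasing because $N_z(u)$ is nondecreasing in $z$. They diverge at zero by (4). Integrating them along the direction $z-z\wedge z'$ gives $F(z\vee z')-F(z')\le F(z)-F(z\wedge z')$.

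(b) Let $z\neq0$. In the dual uplink, give stream $\tau$ the power $\bar Pz_\tau/|z|$ on its beam, and decode the streams in order of increasing price. The streams with price above $u$ then have total rate $\log\det(I+\Sigma_z(u)/|z|)$. Integration over $u$ gives $\sum_\tau\nu_\tau r_\tau=G(z,|z|)\ge F(z)-\beta|z|/2$.

(c) Write $\pi^Tr=\int_0^\infty\sum_{i:\pi_i>u}r_i\,du$. Apply (1), and then (2) with $Y=\lambda_zN_z(u)^{-1}$. The first term of (2) integrates to $G(z,\lambda_z)$. The second integrates to $-\beta\lambda_z/2$ by (3). The third integrates to at most $(1+\delta)\beta\lambda_z$ by (5), since $\sum_i\operatorname{tr}Q_i\le\beta\bar P$. Thus

$$\pi^Tr\le\big(G(z,\lambda_z)-\beta\lambda_z/2\big)+(1+\delta)\beta\lambda_z.$$

The first bracket is nonnegative by (2) with $X=0$. Multiplying it by $1+\delta$ turns the right side into $(1+\delta)F(z)$. ∎

## IV. Competitive Scheduling Policies

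### A. Policy for single-antenna OFDM channels

Without further arrivals, the least delay needed to empty the buffers is

$$V(q)=\min\Big\{\sum_{t\ge1}t\,c^Tr^t:\ r^t\in\mathcal C(\bar P),\ \sum_{t\ge1}r^t\ge q\Big\}.\tag{6}$$

The minimum exists by compactness, since the cost controls the tail of $\sum_tr^t$. For $q\ge0$, an optimal plan has $\sum_tr^t=q$.

The function $V$ is finite and convex on $\mathbb R^M$. Its conjugate is $W(\mu)=\sum_{t\ge1}f(\mu-tc)$ for $\mu\ge0$, and $+\infty$ otherwise. So the subdifferential $\partial V(q)$ is the nonempty set of maximizers of $\mu^Tq-W(\mu)$. A plan with sum $q$ and a vector $\mu\ge0$ are both optimal exactly when

$$(\mu-tc)^Tr^t=f(\mu-tc)\quad\text{for all } t\ge1.\tag{7}$$

These are the linearly decreasing weights of [1]. For a static channel, fixed delay weights and exact planning, the policy of [1] is as follows.

> **Algorithm 1: Replanning.** In each slot $n$:
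>
> 1. Solve (6) for $q(n)$.
> 2. Transmit $r(n)=r^1$.

The proof below combines the substitutes idea of [4] with dual fitting as in [11].

**Theorem 3.** *On every static single-antenna OFDM BC, for all fixed weights, all arrivals and all $\epsilon\in(0,1)$, Algorithm 1 satisfies*

$$D\le\frac1\epsilon\,D_{\rm off}(1-\epsilon,1).$$

*Proof.* Let $q\le q'$, $\mu\in\partial V(q)$ and $\mu'\in\partial V(q')$. By Theorem 1, $W$ is submodular. The standard lattice argument [12] gives

$$W(\mu\vee\mu')-W(\mu')\le W(\mu)-W(\mu\wedge\mu')\le(\mu-\mu\wedge\mu')^Tq\le(\mu\vee\mu'-\mu')^Tq'.$$

Hence $\mu\vee\mu'\in\partial V(q')$.

Now take $\mu(n)\in\partial V(q(n))$ and put $\pi(n)=[\mu(n)-c]^+$. The shifted plan $(r^2,r^3,\dots)$ satisfies (7) with $\pi(n)$. Therefore

$$\pi(n)\in\partial V(q(n)-r(n)),\qquad V(q(n)-r(n))=V(q(n))-c^Tq(n).$$

By the first paragraph, we can choose the multipliers inductively so that $\mu(n+1)\ge\pi(n)$. Moreover, (7) gives $f(\mu-tc)-f(\mu-(t+1)c)\le c^Tr^t$. Summing over $t$ yields

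$$f(\pi(n))\le c^Tq(n).\tag{8}$$

By convexity, $V(q(n+1))\le V(q(n))-c^Tq(n)+\mu(n+1)^Ta(n)$. Since $V\ge0$, it follows that $D\le\sum_{n\ge0}\mu(n+1)^Ta(n)<\infty$. Substitute $a(n)=\tilde q(n+1)-\tilde q(n)+\tilde r(n)$ to obtain

$$\begin{aligned}D&\le\sum_{n\ge1}\big[\mu(n)^T\tilde q(n)-\mu(n+1)^T(\tilde q(n)-\tilde r(n))\big]\\&\le\sum_{n\ge1}\big[(\mu(n)-\pi(n))^T\tilde q(n)+\pi(n)^T\tilde r(n)\big]\le\tilde D+(1-\epsilon)D.\end{aligned}$$

The last step uses $\mu(n)-\pi(n)\le c$ and (8). ∎

### B. Policy for MIMO channels

Fix $\epsilon\in(0,1)$ and $\beta\in(0,1]$, and let $L=\lceil4/\epsilon\rceil$. For each user choose a finite set $\mathcal V_i$ of unit vectors in the range of $H_i$, such that every unit vector $v_0$ in this range has $|v^\dagger v_0|^2\ge L/(L+1)$ for some $v\in\mathcal V_i$.

The policy divides each buffer into streams $\tau=(i,v,\eta)$. Here $v\in\mathcal V_i$, and the *horizon* $\eta\ge L$ is an integer. The price is $\nu_\tau=c_i\eta$, which has the same form as the weights of [1]. If the stream holds $x_\tau$ units of data, its weight is $w_\tau=c_ix_\tau$. Thus $|w|=c^Tq$.

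We call a state $w$ *admissible* if

$$F(z)\ge|z|\quad\text{for all } 0\le z\le w.$$

The empty state is admissible, and removing data preserves admissibility.

Covering conditions of this kind, their certification by a submodular function, and the cap in step 3 below are from [6]. So are the tight-set argument and the perturbation argument for (9). Letting data move as long as their price does not rise goes back to [13].

> **Algorithm 2: Scheduling with Nonincreasing Horizons.** In each slot $n$:
>
> 1. For each user in turn, put its new data into a stream with any beam and with a horizon large enough to keep the state admissible.
> 2. Consider all admissible states obtained by moving data to streams of the same user with equal or smaller horizon and any beam. Choose one that minimizes $\sum_\tau\eta_\tau w_\tau$.
> 3. Transmit stream rates $r_\tau\ge0$ that maximize $U=\sum_\tau\nu_\tau r_\tau$, subject to $\nu_\tau r_\tau\le Lw_\tau$ and to the user totals lying in $\mathcal C(\bar P)$.

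**Theorem 4.** *On every static Gaussian MIMO BC, for all fixed weights and all arrivals, Algorithm 2 is well defined and satisfies*

$$D\le\frac{40}{\epsilon^2}\,D_{\rm off}(\theta,\beta),\qquad\theta=(1-\epsilon)(1-\beta/2).$$

*In particular, at equal power ($\beta=1$) the bound holds with $\theta=(1-\epsilon)/2$.*

*Proof.* We first check that the steps can be carried out. Suppose step 1 adds weight $s>0$ to $\sigma=(i,v,\eta)$. As $\eta\to\infty$, (4) gives $\lambda_{w+se_\sigma}=O(\sqrt\eta)$, while $\Sigma_{w+se_\sigma}(u)$ stays bounded. Hence $m_\sigma(w+se_\sigma)\ge1$ for large $\eta$. By Theorem 2(a), we then have $F(z+te_\sigma)\ge F(z)+t$ for $0\le z\le w$ and $0\le t\le s$. So the new state is admissible.

In step 2, the reachable states form a polytope. Admissibility is a closed condition, because $w^k\to w$ and $z\le w$ imply $z\wedge w^k\to z$. So the minimum exists. In step 3, $r_\tau\le Lx_\tau/\eta_\tau\le x_\tau$, so only available data are sent.

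Fix a slot, let $w$ be the state after step 2, and put $\kappa=1-\beta/2$.

*The weighted rate of the policy.* Let $z$ equal $w$ on the streams with $\nu_\tau r_\tau<Lw_\tau$, and zero elsewhere. The remaining streams give $U\ge L(|w|-|z|)$. By Theorem 2(b) and admissibility, some achievable rate vector supported on the support of $z$ has weighted rate at least $\kappa|z|$. A small step from the chosen rates towards this vector respects all constraints of step 3. Hence $U\ge\kappa|z|$. Together, $|w|\le U/L+U/\kappa$, and so

$$U\ge\kappa(1-1/L)|w|.\tag{9}$$

*The weighted rate of the benchmark.* Call $z\in[0,w]$ tight if $F(z)=|z|$. The tight vectors form a compact set containing zero. By submodularity and admissibility, this set is closed under $\vee$. It therefore has a greatest element $\hat z$.

Let $\eta_i$ be the largest horizon in the buffer of user $i$, or zero if the buffer is empty. Put $\pi_i=c_i(\eta_i-1)$ if $\eta_i>L$, and $\pi_i=0$ otherwise. We claim that

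$$\pi^T\tilde r\le\theta(1+1/L)|w|.\tag{10}$$

We may assume $\pi\ne0$. Take a user with $\eta_i>L$ and any stream $\sigma=(i,v,\eta_i-1)$. For small $s>0$, the state $w+se_\sigma$ is not admissible. Otherwise we could move weight $s$ from horizon $\eta_i$ to $\sigma$, contrary to step 2.

Hence there are $z^k\in[0,w]$ and positive $t_k\to0$ with

$$F(z^k+t_ke_\sigma)<|z^k|+t_k\le F(z^k)+t_k.$$

A subsequence of $z^k$ converges to a tight vector $z\le\hat z$. By the mean value theorem, $m_\sigma<1$ at points that converge to $z$. Theorem 2(a) now shows that $z\ne0$ and $m_\sigma(\hat z)\le m_\sigma(z)\le1$.

This holds for every $v\in\mathcal V_i$. Thus the matrix on the left of (5), taken at $\hat z$, has quadratic form at most one on $\mathcal V_i$. It is positive semidefinite, so by the choice of $\mathcal V_i$ its largest eigenvalue is at most $1+1/L$. Since $F(\hat z)=|\hat z|\le|w|$, Theorem 2(c) gives (10).

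*Comparison over time.* For user $i$, let $\Phi_i$ be the least total price $\sum_\tau\nu_\tau y_\tau$ of a part $0\le y\le x$ of its buffer with size $|y|=[q_i-\tilde q_i]^+$. Arrivals do not change this size, and step 2 raises no price. So neither increases $\Phi_i$.

For the transmission, start from a minimizing $y$ and keep $y_\tau(1-r_\tau/x_\tau)$ in each nonempty stream. The kept part has size at least $|y|-r_i$. Thus at most $\tilde r_i$ further units are needed to reach the new required size, and each costs at most $c_i\eta_i\le\pi_i+Lc_i$. Also, $\nu_\tau r_\tau/x_\tau\le Lc_i$ and $\sum_\tau(x_\tau-y_\tau)\le\tilde q_i$. So the removed part has price at least $\sum_\tau\nu_\tau r_\tau-Lc_i\tilde q_i$, where the sums run over the streams of user $i$.

Let $\Phi=\sum_i\Phi_i$. Using $\tilde r\le\tilde q$, (9) and (10), its change in one slot is at most

$$-U+\pi^T\tilde r+2Lc^T\tilde q\le-\kappa\Big(\epsilon-\frac2L\Big)c^Tq+2Lc^T\tilde q\le-\frac\epsilon4\,c^Tq+\frac{10}\epsilon\,c^T\tilde q.$$

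The potential starts at zero and is nonnegative. Summing over the slots proves the theorem. ∎

## V. Limits of Causal Scheduling

Both lower bounds allow randomized policies, with the arrivals fixed in advance. Throughout, $R=\log2$.

### A. Single-antenna channels

We first force an error and then preserve it by steady traffic, a device used for machine scheduling in [14].

**Theorem 5.** *There is a two-user single-antenna OFDM BC with unit weights on which every causal policy has $\mathbb E D\ge\Omega(1/\epsilon)\,D_{\rm off}(1-\epsilon,1)$ for some nonzero arrivals, as $\epsilon\to0$.*

*Proof.* Give each user a private subcarrier of gain one, and let $\bar P=4$. The region is $e^{r_1}+e^{r_2}\le6$, with sum capacity $2\log3$. For $\nu=(2,1)$, the point $x=(2R,R)$ maximizes $\nu^Tr$, with value $5R$.

Put $\theta=1-\epsilon$ and $T=\lceil1/\epsilon\rceil$, and number the two users by a fair coin. Let $a(0)=2\theta RT(1,1)$, $a(T)=2\theta RT(1,0)$, and $a(n)=\theta x$ for $2T\le n<T^2$. Sending $\theta x$ in slots $1,\dots,T^2$ gives $D_{\rm off}=O(T^2)$.

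In the first $T$ slots a causal policy does not know the coin, so $\mathbb E\,\nu^Tr(n)\le3\log3$. For $2T\le n\le T^2/100$, it follows that

$$\mathbb E\,\nu^Tq(n)\ge T\log(32/27)-5R\epsilon n\ge T/10.$$

Hence $\mathbb ED=\Omega(T^3)$ for one of the two outcomes. ∎

### B. Channels with many antennas

The next construction repeats a two-stage guess of the kind used in online matching [15]. Each repetition uses a new basis. Data left over from earlier guesses then interfere with all later urgent traffic, so the errors accumulate.

**Theorem 6.** *For every sufficiently large $d$ divisible by three, there is a static BC with $d$ transmit antennas, single-antenna users with unit-norm channels, $\bar P=d$, and fixed weights, on which every causal policy has*

$$\mathbb ED\ge e^{d/160}\,D_{\rm off}(0.999,1)$$

*for some nonzero arrivals. Each user receives at most one packet, whose size is inversely proportional to the user's weight.*

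*Proof.* Put $d=3m$, $\theta=0.999$ and $T=\lfloor e^{d/150}\rfloor$. There are $T$ windows, each with three phases of $T$ slots. A user with vector $h$ has $H_i=h^\dagger$.

*The channel.* Each window has a unitary matrix $[E_1,E_2,E_3]$ with blocks of $m$ columns. Put $E_\pm=(E_1\pm E_2)/\sqrt2$. The $4m$ columns of $E_1,E_2,E_+,E_-$ are the *slow vectors* of the window. An independent fair coin selects $(E,E')=(E_1,E_2)$ or $(E_+,E_-)$. Define

$$Z_1=E_3,\qquad Z_2=[E',E_3],\qquad Z_3=[E,E_3].$$

The projectors $\Pi_k=Z_kZ_k^\dagger$ have ranks $\ell_k=m,2m,2m$. Let $\alpha_k=\frac14,\frac12,\frac12$. We choose the unitary matrices so that, for both outcomes of the coin, every slow vector $h$ of an earlier window satisfies

$$h^\dagger\Pi_kh\ge\alpha_k.\tag{11}$$

Such matrices exist. For independent Haar matrices, $h^\dagger\Pi_kh$ has the law $\mathrm{Beta}(\ell_k,d-\ell_k)$. It falls below $\alpha_k$ with probability $\Pr\{\mathrm{Bin}(d-1,\alpha_k)\ge\ell_k\}\le e^{-d/72}$, by Hoeffding's inequality. There are at most $20mT^2$ conditions, and $20mT^2e^{-d/72}\to0$.

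*The traffic.* Each slow vector belongs to a *slow user* of weight one, who receives $\theta RT$ units of data just before the window. Before each slot of phase $k$, and for each column of $Z_k$, a new *urgent user* with that vector and weight $T$ receives $\theta R$ units. The channel contains the urgent users for both outcomes of every coin, so it does not depend on the coins.

Giving rate $R$ to each member of an orthonormal basis is feasible. The benchmark therefore serves all urgent data at once. Alongside them it serves the unselected pair of blocks in phase 1, then $E$, then $E'$. Per window, urgent data cost at most $5mT^2$ and slow data at most $12mT^2$. Thus

$$D_{\rm off}(\theta,1)\le17mT^3.\tag{12}$$

*One slot of a causal policy.* In phase $k$, let $r_U$ be the total rate of the urgent users of this phase, and put $\delta=\ell_kR-r_U$. Let $r_S$ be the total rate of all slow users. Let $r_G$ be the part of $r_S$ that goes to the four current blocks if $k=1$, to $E$ if $k=2$, and to $E'$ if $k=3$.

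All other slow users with data satisfy (11). For those of the current window, the left side of (11) is $1$ or $1/2$.

Let $X=\sum_ip_ih_ih_i^\dagger$ be the matrix sum in (1), so that $\operatorname{tr}X\le d$. Let $p_U$ and $p_O$ be the total powers of the urgent users of this phase and of the other slow users just described. By (1) and concavity,

$$r_S-r_G\le p_O,\qquad r_U\le\ell_k\log(1+p_U/\ell_k)\le\ell_kR+(p_U-\ell_k)/2.$$

Therefore

$$\operatorname{tr}(\Pi_kX)\ge p_U+\alpha_kp_O\ge\ell_k-2\delta+\alpha_k(r_S-r_G).\tag{13}$$

Apply (2) with $2Y=(1+0.09\,\ell_k/d)I-0.09\,\Pi_k$. Then $\operatorname{tr}Y=d/2$. The determinant of $2Y$ is $(0.94\cdot1.03^2)^m$ or $(0.97^2\cdot1.06)^m$, and both exceed $e^{-0.0028m}$. We obtain

$$r_U+r_S\le dR+0.0028m+0.045\big(\ell_k-\operatorname{tr}(\Pi_kX)\big).$$

Insert (13), and let $\omega_k=0.011,\,0.022,\,0.022$. Since $\omega_k/(1-\omega_k)\le0.045\alpha_k$ and $r_S\ge r_G$, this yields

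$$r_S\le(1-\omega_k)\big[(d-\ell_k)R+1.09\,\delta+0.0028m\big]+\omega_kr_G.\tag{14}$$

*One window.* Over phase $k$, the values of $\delta$ sum to $0.001\,\ell_kRT+B$. Here $B\ge0$ is the urgent data of that phase still unsent at its end. Let $B_j$ be the sum of these three amounts in window $j$.

The decisions in phase 1 are independent of the current coin. In expectation, half of the service $r_G$ in that phase goes to the selected pair. In phases 2 and 3, all of it does. The selected pair holds at most $2mRT$ units, so the terms $\omega_kr_G$ sum in expectation to at most $0.044mRT$.

Also, $\sum_k(1-\omega_k)(d-\ell_k)=3.934m$. By (14), the expected service to slow users in window $j$ is at most

$$\big[(3.934+0.044+0.00545)R+0.0084\big]mT+1.09\,\mathbb EB_j.$$

Their arrivals are $3.996\,mRT$. Since $0.01255R-0.0084>2\cdot10^{-4}$, the expected slow backlog grows in window $j$ by at least

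$$2\cdot10^{-4}mT-1.09\,\mathbb EB_j.\tag{15}$$

*The delay.* Let $\mathcal B=\sum_jB_j$. Suppose first that $\mathbb E\mathcal B\le5\cdot10^{-5}mT^2$. Throughout a window, the slow backlog is at least its value at the end of that window. So (15) gives

$$\mathbb ED\ge3T\big(10^{-4}-5.45\cdot10^{-5}\big)mT^3\ge10^{-4}mT^4.$$

Suppose instead that $\mathbb E\mathcal B>5\cdot10^{-5}mT^2$. At most $2m$ urgent units arrive per slot. A phase that ends with $B$ unsent units therefore has urgent backlog at least $B-2m(s-1)$ in its $s$-th last slot. It costs at least $TB^2/(4m)$. The Cauchy–Schwarz inequality over the $3T$ phases gives $D\ge\mathcal B^2/(12m)$, and hence $\mathbb ED\ge2\cdot10^{-10}mT^4$.

In both cases, (12) shows that some outcome of the coins has a delay ratio of at least $10^{-11}T$. This exceeds $e^{d/160}$ for large $d$. ∎

## VI. Conclusion

On static Gaussian broadcast channels, the value of knowing future arrivals depends on the antennas. For single-antenna OFDM, any rate advantage makes the replanning policy of [1] competitive, uniformly over all channels. Over all MIMO channels at equal power, the infimum of the speeds that allow a uniform guarantee lies between $1.001$ and $2$.

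Its exact value remains open. We have not shown that Algorithm 2 can be implemented in polynomial time, and our results do not cover channels that fade from slot to slot.
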